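\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Broadcasting Correlated Gaussian Sources at Matched Bandwidth: The Distortion Region within a Factor $1+e$ for Any Number of Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies jointly Gaussian memoryless sources sent over a scalar Gaussian broadcast channel with $K$ receivers, under mean squared error and with one channel use per source sample. Each receiver wants its own scalar or vector source. The paper determines the distortion region to within a factor $1+e<3.72$ in every distortion, whatever the number of receivers, the source dimensions and covariance, and the noise levels. The outer bound is an explicit convex set, and the factor cannot be reduced below $2$ for this bound. The achievable scheme uses random polynomials as decoders. The worst-case factor lost by separate source and channel coding is shown to be exactly $K$.
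\end{abstract}

\section{Introduction}
\label{sec:intro}

Two extreme cases of sending Gaussian sources over a Gaussian broadcast channel at matched bandwidth are classical. If all receivers want the same scalar source, uncoded transmission is optimal \cite{Goblick}. If they want independent sources, the problem reduces to the capacity region of the channel \cite{Bergmans}.

Between these extremes, most results concern two receivers. Bross, Lapidoth and Tinguely \cite{BLT} proved that uncoded transmission of a bivariate source is optimal below a signal to noise ratio (SNR) threshold. Soundararajan and Vishwanath \cite{SV} gave a hybrid scheme that is optimal for independent sources, and found conditions under which it beats two separation schemes for correlated ones. Tian, Diggavi and Shamai \cite{TDS} then found the exact bivariate region, and named the case of more receivers as a next problem. Song, Chen and Tian \cite{SCT} solved the case in which the stronger of two receivers wants a vector, and left open the case of two vectors. For more receivers, an outer bound and sufficient conditions for an uncoded scheme to be optimal are given in \cite{TCDS}. Approximations based on separation are known for two scalar sources \cite{GaoTuncel} and, with a factor $K$, for one common source under bandwidth mismatch \cite{TDSapprox}. We know of no earlier characterization for $K$ arbitrarily correlated sources, either exact or with a gap that is bounded in $K$.

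We give a characterization with such a gap. Let $\D(P)$ be the distortion region at power $P$, with one channel use per source sample. For an explicit convex set $\D_o(P)$, our main result (Theorem~\ref{thm:main}) states that
\begin{equation}\label{eq:main}
(1+e)\,\D_o(P)\subseteq\D(P)\subseteq\D_o(P).
\end{equation}
This holds for any number of receivers and any jointly Gaussian scalar or vector sources. Measured by $\frac12\log_2$ of the distortion, the gap is less than one bit at every receiver. If the transmitter may use power $\kappa P$, the factor becomes $1+e/\kappa$, and no factor below $1+1/\kappa$ is valid for $\D_o$. Separation loses a factor $K$ in the worst case, so the guarantee (\ref{eq:main}) is out of its reach for every $K\ge4$. The result is an approximation. It does not replace the exact two-receiver solutions of \cite{TDS,SCT}, and it is of most use when the distortions are well below the source variances.

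The proof has two parts. A coding theorem shows that a matrix power series with positive semidefinite coefficients, subject to one determinant condition, describes the error of a code as a function of the SNR. An interpolation lemma then fits such a series to any nested family of error covariances, which need not commute. Several tools are borrowed. Gaussian random fields were studied as nonlinear encoders, by the replica method, in \cite{Fyodorov,Bereyhi}; we use them as decoders. Our encoder is a variant of the likelihood encoder \cite{SCP}. Its analysis combines the cavity method with the contact point argument of the Hamilton--Jacobi approach to inference \cite{Mourrat,CMX}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:outer} gives the outer bound. Section~\ref{sec:ach} constructs the code, proves (\ref{eq:main}) and compares it with separation. Section~\ref{sec:concl} concludes.

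\section{System Model}
\label{sec:model}

Let $\{S(i)\}_{i=1}^n$ be independent and identically distributed (i.i.d.) $\N(0,I)$ vectors in $\mathbb{R}^d$. Receiver $k\in\{1,\dots,K\}$ wants
\begin{equation*}
S_k(i)=A_kS(i),
\end{equation*}
where $A_k$ is a fixed matrix. Every zero-mean jointly Gaussian family $(S_1,\dots,S_K)$ of scalars or vectors has this form, even if its covariance is singular. The model of \cite{SV} is the case $K=2$ with scalar sources.

The encoder maps $S^n$ to $X^n\in\mathbb{R}^n$ with $\frac1n\E|X^n|^2\le P$. Receiver $k$ observes
\begin{equation*}
Y_k(i)=X(i)+Z_k(i),\qquad i=1,\dots,n,
\end{equation*}
where the $Z_k(i)$ are i.i.d.\ $\N(0,N_k)$, independent of the source, and $0<N_1\le\dots\le N_K$. We set $N_0=0$. From $Y_k^n$ the receiver forms an estimate $\hat S_k^n$, with distortion $\frac1n\sum_i\E|S_k(i)-\hat S_k(i)|^2$. Only the marginal channels matter, so we may take the channel to be physically degraded.

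The distortion region $\D(P)$ is the closure of the set of tuples $D=(D_1,\dots,D_K)$ for which some code, of any length $n$, has distortion at most $D_k$ at each Receiver $k$. It is convex by time sharing. Logarithms are natural, $\preceq$ is the positive semidefinite order, $\KL$ is relative entropy, and $g_\Delta$ is the density of $\N(0,\Delta)$.

\section{Outer Bound on Distortion Region}
\label{sec:outer}

Let $\D_o(P)$ be the set of tuples $D$ for which there are $d\times d$ matrices $0\prec B_1\preceq\dots\preceq B_K\preceq I$ such that
\begin{equation}\label{eq:outer}
\det B_k\ge\frac{N_k}{P+N_k}\quad\text{and}\quad D_k\ge\tr(A_kB_kA_k^T),\qquad k=1,\dots,K.
\end{equation}
Since $\log\det$ is concave, membership in $\D_o(P)$ is a convex feasibility problem. The bound is elementary, and nested error covariances also appear in the two-receiver converse of \cite{KC}.

\begin{theorem}\label{thm:outer}
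$\D(P)\subseteq\D_o(P)$.
\end{theorem}
\begin{IEEEproof}
Given a code, let $B_k=\frac1n\sum_i\E\Cov(S(i)\mid Y_k^n)$. Degradedness gives $B_1\preceq\dots\preceq B_K\preceq I$, and the distortion at Receiver $k$ is at least $\tr(A_kB_kA_k^T)$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give
\begin{equation*}
\frac n2\log\frac1{\det B_k}\le I(S^n;Y_k^n)\le\frac n2\log\Big(1+\frac P{N_k}\Big).
\end{equation*}
Finally, $\D_o(P)$ is closed because the admissible matrices form a compact set.
\end{IEEEproof}

Independent sources limit how close any code can come to this bound.

\begin{theorem}\label{thm:lower}
Let $\kappa>0$ and $0<c<1+1/\kappa$. For some $K$ and some noise variances, with $K$ independent unit-variance sources, there is $D\in\D_o(1)$ such that $cD\notin\D(\kappa)$.
\end{theorem}
\begin{IEEEproof}
For $\theta\in(0,1)$ put
\begin{equation}\label{eq:example}
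N_k=\theta^{K+1-k},\qquad t_k=\frac{N_k}{1+N_k},\qquad k=1,\dots,K.
\end{equation}
Let $t_{K+1}=1$ and $D_k=t_k/t_{k+1}$. The diagonal matrices $B_k$ with entries $(1,\dots,1,D_k,\dots,D_K)$ show that $D\in\D_o(1)$. By \cite[Proposition 1]{TCDS} with zero auxiliary noise, which is a form of Bergmans' converse, every $D'\in\D(\kappa)$ satisfies
\begin{equation*}
\sum_{k=1}^K\frac{N_k-N_{k-1}}{D'_k\cdots D'_K}\le\kappa+N_K.
\end{equation*}
Take $D'=cD$ and let $\theta\to0$. The right side tends to $\kappa$. The left side tends to $\sum_{j=1}^Kc^{-j}$, which exceeds $\kappa$ when $K$ is large.
\end{IEEEproof}

\section{Achievable Distortion Region}
\label{sec:ach}

In our scheme all terminals share a random polynomial map from the sphere of channel inputs to the space of source blocks. The encoder sends a point whose image describes the source block. Each receiver averages the map over its posterior distribution of the channel input. At SNR $\gamma$, a term of degree $r$ retains the fraction $q^r$ of its energy, where $q=\gamma/(1+\gamma)$. Terms of low degree therefore reach the weak receivers, while terms of high degree reach only the strong ones. We first find which mixtures of degrees are possible, and then choose one to suit the sources.

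\subsection{Random Polynomial Codes}

Fix a matrix polynomial $\xi(q)=\sum_{r\ge1}\Xi_rq^r$ with $\Xi_r\succeq0$ and $\Delta=I-\xi(1)\succ0$. For $0\le q<1$ define
\begin{equation*}
R(q)=-\log\det(I-\xi(q)),\qquad \bar R(q)=-\log(1-q)-q.
\end{equation*}
For $u,u'$ on the sphere $\{u\in\mathbb{R}^n:|u|^2=n\}$, write $\omega(u,u')=u\cdot u'/n$. Let $\varphi=(\varphi_1,\dots,\varphi_n)$ consist of independent copies of the map
\begin{equation*}
u\mapsto\sum_r\Xi_r^{1/2}\,\mathsf{G}_r\,(u/\sqrt n)^{\otimes r},
\end{equation*}
where the $\mathsf{G}_r$ are independent $d\times n^r$ matrices of i.i.d.\ standard Gaussians. Each $\varphi_i$ is a centered Gaussian field with $\E[\varphi_i(u)\varphi_i(u')^T]=\xi(\omega(u,u'))$.

The analysis uses an auxiliary experiment. Let $U$ be uniform on the sphere, let the $V(i)$ be i.i.d.\ $\N(0,\Delta)$, and let $W$ be a standard Brownian motion in $\mathbb{R}^n$. These are independent of one another and of $\varphi$. Put
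\begin{equation*}
T(i)=\varphi_i(U)+V(i),\qquad \tilde Y_\gamma=\gamma U+W_\gamma .
\end{equation*}
Our aim is to show that $T^n$ resembles the source even when $\varphi$ is given. With $du$ the uniform probability measure on the sphere, define for $0\le i\le n$ and $\gamma\ge0$
\begin{equation*}
L_i(\gamma)=\log\int e^{\tilde Y_\gamma\cdot u-n\gamma/2}\prod_{j\le i}\frac{g_\Delta(T(j)-\varphi_j(u))}{g_I(T(j))}\,du,
\qquad f_i(\gamma)=\frac2n\E L_i(\gamma).
\end{equation*}
The quantity to be bounded is
\begin{equation}\label{eq:kl}
f_n(0)=\frac2n\,\E\KL\big(P_{T^n|\varphi}\,\|\,\N(0,I_{nd})\big).
\end{equation}

Let $\F_{i,\gamma}$ be generated by $(\varphi_j,T(j))_{j\le i}$ and $(\tilde Y_s)_{s\le\gamma}$. The bracket $\langle\cdot\rangle_{i,\gamma}$ averages over independent draws $u,u',\dots$ from the law of $U$ given $\F_{i,\gamma}$. For fixed $i$, let $m_\gamma$ and $C_\gamma$ be the mean and covariance of this law, and let $a_i(\gamma)=\E|m_\gamma|^2/n\in[0,1]$. We record four facts. The constants implied by $O(\cdot)$ in them depend only on $\xi$.

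First, It\^o's formula gives the usual filtering equations
\begin{equation}\label{eq:ito}
dL_i=m_\gamma\cdot d\bar W_\gamma+\tfrac12|m_\gamma|^2d\gamma,\qquad dm_\gamma=C_\gamma\,d\bar W_\gamma,
\end{equation}
where $\bar W_\gamma=\tilde Y_\gamma-\int_0^\gamma m_s\,ds$ is the innovation Brownian motion. Hence $f_i'=a_i$ and $a_i'=\E\|C_\gamma\|_F^2/n$, where $\|\cdot\|_F$ is the Frobenius norm. In particular, $f_i$ is convex and $1$-Lipschitz.

Second, $f_0(\gamma)=\gamma-\frac2nI(U;\tilde Y_\gamma)$. Uniform spherical inputs achieve the capacity of the Gaussian channel \cite{Shannon}. Together with convexity, this gives
\begin{equation}\label{eq:initial}
f_0(\gamma)\to\gamma-\log(1+\gamma),\qquad a_0(\gamma)\to\frac{\gamma}{1+\gamma}
\end{equation}
as $n\to\infty$. The first limit is uniform on bounded intervals.

Third, consider the increment
\begin{equation*}
\ell_i(\gamma)=L_i(\gamma)-L_{i-1}(\gamma)=\log\frac{\langle g_\Delta(T(i)-\varphi_i(u))\rangle_{i-1,\gamma}}{g_I(T(i))}.
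\end{equation*}
It is at most $O(1)+|T(i)|^2/2$. By Jensen's inequality it is at least $-O(1)\langle1+|T(i)-\varphi_i(u)|^2\rangle_{i-1,\gamma}$. The pair $(\varphi_i,V(i))$ is independent of $(U,\F_{i-1,\gamma})$, so both bounds have second moment $O(1)$. Therefore, uniformly in $n$, $i$ and $\gamma$,
\begin{equation}\label{eq:increment}
\E\ell_i(\gamma)^2=O(1),\qquad |f_i(\gamma)-f_{i-1}(\gamma)|=O(1/n).
\end{equation}

Fourth,
\begin{equation}\label{eq:variance}
\Var L_i(\gamma)\le O(n)+\gamma n.
\end{equation}
To see this, use rotation invariance to fix $U$, and apply the Efron--Stein inequality to the independent variables $(\varphi_j,V(j))_{j\le i}$ and $W_\gamma$. Deleting the $j$th factor from $L_i$ changes it by a variable distributed as $\ell_i$, so each $j$ contributes $O(1)$. The gradient of $L_i$ in $W_\gamma$ is $m_\gamma$, so by the Gaussian Poincar\'e inequality $W_\gamma$ contributes at most $\gamma n$.

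The first lemma shows that $\omega(u,u')$ concentrates wherever $a_i$ varies little.

\begin{lemma}\label{lem:overlap}
Fix $\Gamma<\infty$ and $h\in(0,1]$, and let $\eta=a_i(\gamma+h)-a_i(\gamma)$. As $n\to\infty$, uniformly in $i$ and $\gamma\in[0,\Gamma]$,
\begin{equation*}
\E\big\langle|\omega(u,u')-a_i(\gamma)|\big\rangle_{i,\gamma}\le5\sqrt\eta+o(1).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Since $m$ is a martingale, $\E|m_s-m_\gamma|^2\le n\eta$ for all $s\in[\gamma,\gamma+h]$. Some $s$ in this interval has $a_i'(s)\le1/h$, and hence $\E\|C_s\|_F\le\sqrt{n/h}$. The identity
\begin{equation*}
C_\gamma=\E\big[C_s+(m_s-m_\gamma)(m_s-m_\gamma)^T\mid\F_{i,\gamma}\big]
\end{equation*}
then gives $\E\|C_\gamma\|_F\le\sqrt{n/h}+n\eta$. Given $\F_{i,\gamma}$, the variable $\omega(u,u')$ has mean $|m_\gamma|^2/n$ and variance
\begin{equation*}
\frac{\|C_\gamma\|_F^2+2m_\gamma^TC_\gamma m_\gamma}{n^2}\le\frac{3\|C_\gamma\|_F}{n},
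\end{equation*}
because $\|C_\gamma\|_F\le\tr C_\gamma\le n$ and $|m_\gamma|^2\le n$. So $\omega(u,u')$ is within $\sqrt{3\eta}+o(1)$ of $|m_\gamma|^2/n$ in $L^1$.

Now let $\bar a=\frac1{nh}\int_\gamma^{\gamma+h}|m_s|^2ds$. Since $\big||m_s|^2-|m_\gamma|^2\big|\le2\sqrt n\,|m_s-m_\gamma|$, the variable $\bar a$ is within $2\sqrt\eta$ of $|m_\gamma|^2/n$ in $L^1$. Also $|\E\bar a-a_i(\gamma)|\le\eta$. By (\ref{eq:ito}), $nh\bar a/2$ equals $L_i(\gamma+h)-L_i(\gamma)$ minus a stochastic integral of variance at most $nh$. Thus $\Var\bar a\to0$ by (\ref{eq:variance}). Adding these errors and using $\eta\le1$ proves the lemma.
\end{IEEEproof}

The second lemma bounds the cost of one more source sample.

\begin{lemma}\label{lem:cavity}
Let $q\in[0,1)$. Suppose that $\E\langle|\omega(u,u')-q|\rangle_{i-1,\gamma}\to0$ along a sequence of triples $(n,i,\gamma)$. Then $\limsup2\E\ell_i(\gamma)\le R(q)$ along this sequence.
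\end{lemma}
\begin{IEEEproof}
Given $\F_{i-1,\gamma}$ and $\varphi_i$, the law of $T(i)$ is the mixture $\langle\N(\varphi_i(u),\Delta)\rangle_{i-1,\gamma}$. So $\E\ell_i$ is the mean relative entropy of this mixture with respect to $\N(0,I)$. Fix $M$ and take $M$ independent posterior draws $u^1,\dots,u^M$. By convexity,
\begin{equation}\label{eq:mixture}
\E\ell_i\le\E\Big\langle\KL\Big(\frac1M\sum_{l=1}^M\N(\varphi_i(u^l),\Delta)\,\Big\|\,\N(0,I)\Big)\Big\rangle_{i-1,\gamma}.
\end{equation}
The draws are independent of $\varphi_i$. Given the draws, the centers $\varphi_i(u^l)$ are jointly Gaussian with covariances $\xi(\omega(u^l,u^{l'}))$. They therefore converge in law to $(G+G_l)_{l\le M}$, where $G\sim\N(0,\xi(q))$ and the $G_l\sim\N(0,\xi(1)-\xi(q))$ are independent. The relative entropy in (\ref{eq:mixture}) is continuous in the centers and has at most quadratic growth. Each center has the fixed law $\N(0,\xi(1))$, so the expectations converge too.

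Let $V\sim\N(0,\Delta)$ be independent of these variables and put $T=G+G_1+V$. By symmetry, the limit of the right side of (\ref{eq:mixture}) is
\begin{equation*}
\E\log\frac{\frac1M\sum_lg_\Delta(T-G-G_l)}{g_I(T)}
\le\E\log\frac{\frac1Mg_\Delta(V)+g_{I-\xi(q)}(T-G)}{g_I(T)},
\end{equation*}
where we applied Jensen's inequality to $G_2,\dots,G_M$. Since $T\sim\N(0,I)$ and $T-G\sim\N(0,I-\xi(q))$, the last expression decreases to $R(q)/2$ as $M\to\infty$.
\end{IEEEproof}

\begin{lemma}\label{lem:cover}
Let $0<\epsilon<1/2$. If $R(q)\le(1-2\epsilon)\bar R(q)$ for all $q\in[0,1)$, then $\limsup_{n\to\infty}f_n(0)\le\epsilon$.
\end{lemma}
\begin{IEEEproof}
For $t\in[0,1]$ let $\tau=1-\epsilon-(1-2\epsilon)t$, so that $\epsilon\le\tau\le1-\epsilon$. We compare $f_i(\gamma)$ with $\Phi(i/n,\gamma)$, where
\begin{equation*}
\Phi(t,\gamma)=\gamma-\tau\log(1+\gamma/\tau)+\epsilon t.
\end{equation*}
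Differentiation gives
\begin{equation}\label{eq:Phi}
\partial_\gamma\Phi=\frac\gamma{\tau+\gamma},\qquad
0\le\partial_\gamma^2\Phi\le\frac1\epsilon,\qquad
\partial_t\Phi=(1-2\epsilon)\bar R(\partial_\gamma\Phi)+\epsilon.
\end{equation}
Put $x_i(\gamma)=f_i(\gamma)-\Phi(i/n,\gamma)$. By (\ref{eq:initial}) and (\ref{eq:increment}), there is a constant $b$, depending only on $\xi$, such that
\begin{equation*}
x_i(\gamma)\le b-\log(1+\gamma)+(1-\epsilon)\log(1+\gamma/\epsilon)+o(1)
\end{equation*}
uniformly in $i$ and in $\gamma$ on bounded intervals. We can thus fix $\Gamma$ so that $x_i<0$ on $[\Gamma,\Gamma+1]$ for all $i$ and all large $n$.

Since $\Phi(1,0)=\epsilon$, it suffices to show that the maximum of $x_i(\gamma)$ over $0\le i\le n$ and $0\le\gamma\le\Gamma+1$ has upper limit at most zero. Suppose instead that it exceeds a positive constant along a subsequence, and let $(i,\gamma)$ be a maximizer, which depends on $n$. For large $n$ we have $\gamma<\Gamma$. We also have $i\ge1$, by (\ref{eq:initial}) and the inequality $\Phi(0,\gamma)\ge\gamma-\log(1+\gamma)$. Pass to a further subsequence on which $(i/n,\gamma)\to(t_*,\gamma_*)$, and let $q=\partial_\gamma\Phi(t_*,\gamma_*)\in[0,1)$.

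Maximality and (\ref{eq:increment}) give $x_{i-1}(\gamma+s)\le x_i(\gamma)\le x_{i-1}(\gamma)+o(1)$ whenever $|s|\le1$ and $\gamma+s\ge0$. By (\ref{eq:Phi}), this yields
\begin{equation}\label{eq:contact}
f_{i-1}(\gamma+s)-f_{i-1}(\gamma)\le qs+\frac{s^2}{2\epsilon}+o(1).
\end{equation}
If $\gamma_*>0$, taking $s$ small and negative and using convexity shows that $\liminf a_{i-1}(\gamma)\ge q$. If $\gamma_*=0$, the same holds because $q=0$. Taking $s=2h$ with $0<h\le1/2$ gives
\begin{equation*}
a_{i-1}(\gamma)+a_{i-1}(\gamma+h)\le2q+2h/\epsilon+o(1).
\end{equation*}
Hence, for every such $h$,
\begin{equation*}
q-o(1)\le a_{i-1}(\gamma)\le a_{i-1}(\gamma+h)\le q+2h/\epsilon+o(1).
\end{equation*}
Apply Lemma~\ref{lem:overlap}, letting $n\to\infty$ and then $h\to0$. We obtain $\E\langle|\omega(u,u')-q|\rangle_{i-1,\gamma}\to0$, so $\limsup2\E\ell_i(\gamma)\le R(q)$ by Lemma~\ref{lem:cavity}.

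On the other hand, maximality gives $x_i(\gamma)\ge x_{i-1}(\gamma)$, that is,
\begin{equation*}
2\E\ell_i(\gamma)\ge n\Big[\Phi\Big(\frac in,\gamma\Big)-\Phi\Big(\frac{i-1}n,\gamma\Big)\Big].
\end{equation*}
By (\ref{eq:Phi}) the right side tends to $(1-2\epsilon)\bar R(q)+\epsilon\ge R(q)+\epsilon$. This is a contradiction.
\end{IEEEproof}

We can now state the coding theorem. It allows $\xi$ to be a power series.

\begin{theorem}\label{thm:code}
Let $\xi(q)=\sum_{r\ge1}\Xi_rq^r$ with $\Xi_r\succeq0$ and $\xi(1)\preceq I$. Suppose that
\begin{equation}\label{eq:budget}
\det(I-\xi(q))\ge(1-q)e^q\qquad\text{for }0\le q<1.
\end{equation}
Then $\D(P)$ contains the tuple
\begin{equation*}
D_k=\tr\big(A_k(I-\xi(q_k))A_k^T\big),\qquad q_k=\frac P{P+N_k}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For small $\epsilon>0$, let $\xi_\epsilon(q)=(1-2\epsilon)\sum_{r\le1/\epsilon}\Xi_rq^r$. Then $I-\xi_\epsilon(q)\succeq2\epsilon I+(1-2\epsilon)(I-\xi(q))$ on $[0,1]$. So $I-\xi_\epsilon(1)\succ0$, and by (\ref{eq:budget}) and the concavity of $\log\det$, the polynomial $\xi_\epsilon$ satisfies the hypothesis of Lemma~\ref{lem:cover}. Draw $\varphi$ for $\xi_\epsilon$, independently of the source, and reveal it to all terminals.

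Talagrand's inequality \cite{Talagrand} states that any law $\mu$ on Euclidean space can be coupled with the standard Gaussian law so that the mean squared distance is at most $2\KL(\mu\|\N(0,I))$. For each $\varphi$, use it to couple $P_{T^n|\varphi}$ with the law of $S^n$. The coupling in \cite{Talagrand} is built from conditional quantile functions, so it is measurable in $\varphi$. By (\ref{eq:kl}) and Lemma~\ref{lem:cover},
\begin{equation}\label{eq:coupling}
\tfrac1n\E|S^n-T^n|^2\le\epsilon+o(1).
\end{equation}
The encoder obtains $T^n$ from $S^n$ through this coupling. It then draws $U$ from its conditional law given $(\varphi,T^n)$ in the auxiliary experiment, and sends
\begin{equation*}
X^n=\sqrt P\,U.
\end{equation*}
The power is exactly $P$, and $(\varphi,U,T^n)$ has the same law as in the auxiliary experiment. In particular, $U$ is independent of $\varphi$.

Put $\gamma=P/N_k$. The scaled output $\sqrt P\,Y_k^n/N_k$ plays the role of $\tilde Y_\gamma$. Receiver $k$ computes
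\begin{equation*}
\hat T(i)=\langle\varphi_i(u)\rangle_{0,\gamma},\qquad\hat S_k(i)=A_k\hat T(i).
\end{equation*}
The field is independent of $(U,Y_k^n)$, and given $Y_k^n$ the vector $U$ is itself a posterior draw. Hence
\begin{equation*}
\E[T(i)\hat T(i)^T]=\E[\hat T(i)\hat T(i)^T]=\E\langle\xi_\epsilon(\omega(u,u'))\rangle_{0,\gamma}.
\end{equation*}
By (\ref{eq:initial}) and Lemma~\ref{lem:overlap} with $h$ arbitrarily small, this tends to $\xi_\epsilon(q_k)$. The covariance of $T(i)-\hat T(i)$ does not depend on $i$ and thus tends to $I-\xi_\epsilon(q_k)$. By (\ref{eq:coupling}) and the triangle inequality, the distortion at Receiver $k$ is at most
\begin{equation*}
\Big(\sqrt{\tr\big(A_k(I-\xi_\epsilon(q_k))A_k^T\big)}+\|A_k\|_F\sqrt\epsilon\Big)^2+o(1).
\end{equation*}
Fixing $\varphi$ and the encoder's random seed gives a deterministic code of power $P$, whose distortion tuple lies in $\D(P)$. Since $\D(P)$ is closed and convex, the mean tuple lies in it as well. Let $n\to\infty$ and then $\epsilon\to0$.
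\end{IEEEproof}

\subsection{Correlated Gaussian Sources}

It remains to fit a series $\xi$ to the matrices $B_k$ of the outer bound. They need not commute, so we cannot treat one eigendirection at a time. Instead we pass from one to the next in steps of rank one, keeping exact control of the determinant. Positivity comes from the classical partial fraction expansion of a real rational function that preserves the upper half plane.

\begin{lemma}\label{lem:interp}
Let $Q_0=I$ and $Q_j=Q_{j-1}-v_jv_j^T\succ0$ for $j=1,\dots,J$, with $v_j\ne0$. Put $p_j=1-\det Q_j$. There are rational matrix functions $\Theta_0,\dots,\Theta_J$ such that
\begin{enumerate}
\item[(a)] $\displaystyle\Theta_j(z)=I-\sum_l\frac{z}{1-\lambda_lz}\,b_lb_l^T$ for finitely many $b_l\in\mathbb{R}^d$ and $\lambda_l\in[0,p_j]$;
\item[(b)] $\det\Theta_j(z)=1-p_jz$;
\item[(c)] $\Theta_j(1)=Q_j$;
\item[(d)] $\Theta_j(z)\preceq\Theta_{j-1}(z)$ for $j\ge1$ and $0\le z\le1$.
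\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Start with $\Theta_0=I$. Suppose that $\Theta=\Theta_{j-1}$ has been constructed. Write $p=p_{j-1}$, $v=v_j$, $\delta=p_j-p>0$ and $w=1/z$. By (a),
\begin{equation*}
\Theta=I-F^T(wI-\Lambda)^{-1}F,
\end{equation*}
where $F$ has rows $b_l^T$ and $\Lambda$ is diagonal with entries $\lambda_l$. (For $j=1$ these matrices are empty.) Let $H=\Lambda+FF^T$. The matrix determinant lemma and (b) give
\begin{equation*}
\det(wI-H)=\det(wI-\Lambda)\det\Theta=\det(wI-\Lambda)\,\frac{w-p}{w}.
\end{equation*}
So the eigenvalues $\mu_l$ of $H$ lie in $[0,p]$. The matrix inversion lemma gives $\Theta^{-1}=I+F^T(wI-H)^{-1}F$, and therefore
\begin{equation}\label{eq:quad}
v^T\Theta^{-1}v=|v|^2+\sum_l\frac{\beta_l}{w-\mu_l}
\end{equation}
for some $\beta_l\ge0$. Define
\begin{equation*}
\psi(w)=(w-p)\,v^T\Theta^{-1}v=|v|^2(w-p)+\sum_l\beta_l-\sum_l\frac{\beta_l(p-\mu_l)}{w-\mu_l}.
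\end{equation*}
Since $\beta_l(p-\mu_l)\ge0$, the imaginary part of $\psi(w)$ has the same sign as that of $w$, and $\psi'>0$ on the real axis away from the poles. The zeros $\nu_l$ of $\psi$ are thus real and simple. None exceeds $p$, by (\ref{eq:quad}). None is negative, because $\Theta\succeq I$ for $w<0$. As $1/\psi$ vanishes at infinity,
\begin{equation}\label{eq:partial}
\frac\delta{\psi(w)}=\sum_l\frac{\alpha_l}{w-\nu_l}=\sum_l\frac{\alpha_lz}{1-\nu_lz},
\qquad\alpha_l=\frac\delta{\psi'(\nu_l)}>0,\quad\nu_l\in[0,p].
\end{equation}
Now set
\begin{equation*}
\Theta_j=\Theta-\frac\delta{\psi(w)}\,vv^T.
\end{equation*}
Properties (a) and (d) follow from (\ref{eq:partial}). Property (b) holds because
\begin{equation*}
\det\Theta_j=\det\Theta\cdot\Big(1-\frac{\delta\,v^T\Theta^{-1}v}{\psi(w)}\Big)=\frac{w-p}w\Big(1-\frac\delta{w-p}\Big)=1-p_jz.
\end{equation*}
Finally, $\det Q_j=\det Q_{j-1}\,(1-v^TQ_{j-1}^{-1}v)$ gives $\delta=(1-p)\,v^TQ_{j-1}^{-1}v=\psi(1)$, which proves (c).
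\end{IEEEproof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $D\in\D_o(P)$ and $\kappa>0$, and put
\begin{equation*}
q_k=\frac{\kappa P}{\kappa P+N_k},\qquad c_k=1+\frac{q_ke^{q_k}}{\kappa}<1+\frac e\kappa.
\end{equation*}
Then $(c_1D_1,\dots,c_KD_K)\in\D(\kappa P)$. In particular,
\begin{equation*}
(1+e)\,\D_o(P)\subseteq\D(P)\subseteq\D_o(P).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let $B_1,\dots,B_K$ be as in (\ref{eq:outer}). Write each difference in the chain $I\succeq B_K\succeq\dots\succeq B_1$ as a sum of positive semidefinite matrices of rank one. This gives a chain $Q_0,\dots,Q_J$ as in Lemma~\ref{lem:interp} that contains every $B_k$. Define
\begin{equation*}
\zeta(q)=1-(1-q)e^q=\sum_{r\ge2}\frac{r-1}{r!}\,q^r,\qquad\xi(q)=I-\Theta_J(\zeta(q)).
\end{equation*}
The series $\zeta$ has nonnegative coefficients and $\zeta(1)=1$. So by (a), $\xi$ is a power series with positive semidefinite coefficients and no constant term, and by (c), $\xi(1)=I-Q_J\preceq I$. By (b),
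\begin{equation*}
\det(I-\xi(q))=1-p_J\zeta(q)\ge1-\zeta(q)=(1-q)e^q.
\end{equation*}
Theorem~\ref{thm:code} therefore applies at power $\kappa P$, and it suffices to show that $I-\xi(q_k)\preceq c_kB_k$.

Fix $k$, choose $j$ with $Q_j=B_k$, and let $z=\zeta(q_k)$. By (a) and (c), $\Theta_j(z)\succeq\Theta_j(1)=B_k$. All eigenvalues of $B_k^{-1/2}\Theta_j(z)B_k^{-1/2}$ are thus at least one, so each is at most their product. By (b), this product is
\begin{equation*}
\frac{1-p_jz}{1-p_j}=1+(1-z)\Big(\frac1{\det B_k}-1\Big)\le1+(1-q_k)e^{q_k}\frac P{N_k}=c_k.
\end{equation*}
With (d), we conclude that $I-\xi(q_k)=\Theta_J(z)\preceq\Theta_j(z)\preceq c_kB_k$. The last assertion follows by taking $\kappa=1$ and using Theorem~\ref{thm:outer}.
\end{IEEEproof}

Let $c^*(\kappa)$ be the least $c$ such that $c\,\D_o(P)\subseteq\D(\kappa P)$ in every instance of the model. Theorems~\ref{thm:lower} and \ref{thm:main} together give
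\begin{equation*}
1+\frac1\kappa\le c^*(\kappa)\le1+\frac e\kappa.
\end{equation*}

\subsection{Comparison with Separation and Hybrid Coding}

A separation scheme compresses the source into $K$ messages, of which Receiver $k$ decodes messages $k,\dots,K$. The rates $R_k\ge0$ must lie in the capacity region \cite{Bergmans}, which can be written \cite[eq.~(22)]{TDSapprox} as
\begin{equation}\label{eq:capacity}
\sum_{k=1}^K(N_k-N_{k-1})\,e^{2(R_k+\dots+R_K)}\le P+N_K.
\end{equation}
Let $\D_s(P)$ be the closure of the set of distortion tuples achieved in this way. The next theorem carries the factor $K$ of \cite{TDSapprox} over to correlated sources.

\begin{theorem}\label{thm:sep}
$K\,\D_o(P)\subseteq\D_s(P)$. For every $0<c<K$, there is an instance with $K$ receivers in which $c\,\D(P)\not\subseteq\D_s(P)$.
\end{theorem}
\begin{IEEEproof}
Given $B_k$ as in (\ref{eq:outer}), define $\tilde B_k$ by $\tilde B_k^{-1}=I+(B_k^{-1}-I)/K$. Then $\tilde B_1\preceq\dots\preceq\tilde B_K\preceq I$ and $\tilde B_k\preceq KB_k$. The polynomial $s\mapsto\det(I+s(B_k^{-1}-I))$ has nonnegative coefficients, so it is convex on $[0,1]$. Hence $\det\tilde B_k^{-1}\le1+P/(KN_k)$.

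Write $S$ as a sum of independent Gaussians with covariances $I-\tilde B_K,\ \tilde B_K-\tilde B_{K-1},\dots,\ \tilde B_2-\tilde B_1,\ \tilde B_1$. Successive refinement \cite{Rimoldi}, with the partial sums as reproductions, attains the distortions $\tr(A_k\tilde B_kA_k^T)$ at rates given by $e^{2(R_k+\dots+R_K)}=\det\tilde B_k^{-1}$. These rates satisfy (\ref{eq:capacity}), since its left side is at most $N_K+\frac PK\sum_k(1-N_{k-1}/N_k)$.

For the second claim, let all receivers want the same unit-variance scalar source, with $P=1$ and the noise variances in (\ref{eq:example}). Uncoded transmission achieves $(t_1,\dots,t_K)$. A separation scheme with distortions $ct_k$ needs $e^{2(R_k+\dots+R_K)}\ge1/(ct_k)$. As $\theta\to0$, inequality (\ref{eq:capacity}) then forces $K/c\le1$.
\end{IEEEproof}

The hybrid scheme of \cite{SV} has no constant-factor guarantee, even for $K=2$. For unit variances, correlation $\rho\in(0,1)$ and power split $\alpha_1$, its distortion at Receiver~1 is
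\begin{equation*}
(1-\rho^2)\frac{N_1}{\alpha_1P+N_1}+\rho^2\frac{\alpha_1P+N_1}{P+N_1}\ge2\rho\sqrt{1-\rho^2}\sqrt{\frac{N_1}{P+N_1}}.
\end{equation*}
The ratio of this to the achievable value $N_1/(P+N_1)$ is unbounded as the SNR grows.

\section{Conclusions}
\label{sec:concl}

For jointly Gaussian sources on a scalar Gaussian broadcast channel at matched bandwidth, the point-to-point capacity constraints and the nesting of the error covariances determine the distortion region to within a factor $1+e$. Random polynomial codes attain this factor for any number of receivers, whereas the worst-case loss of separation equals the number of receivers. The best universal factor for this outer bound lies between $2$ and $1+e$. We have not determined its value, nor the exact region for three or more receivers. The codes are obtained by a random construction with long blocks, and we make no claim about their complexity.

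\end{document}
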